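# An Exact MPCC Reformulation of Vanishing Constraints That Preserves LICQ, and a Classification of Monotone Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Programs with vanishing constraints (MPVC) are studied separately from programs with complementarity constraints (MPCC), because the usual reformulations either violate MPCC-LICQ or create artificial solutions. We show that one quadratic term in the objective removes both defects. The resulting MPCC has the same local and global minimizers as the MPVC. Its B-, S-, M- and C-stationary points are exactly the B-, S-, M- and T-stationary points of the MPVC. LICQ and the constant rank condition are preserved, and so are nondegeneracy and the Morse index for $C^2$ data.

We then ask which other disjunctions can be written with complementarity constraints that satisfy MPCC-LICQ, allowing arbitrary $C^1$ constraints and any number of auxiliary variables with a Lipschitz selection. For systems of or-constraints and sign constraints in which each variable enters the disjunctions with one sign, the answer is complete. Such a formulation exists if and only if the logical formula is read-once and overlapping clauses contain the same sign-constrained variables. Switching and cardinality constraints have no such formulation. For switching constraints we give one that satisfies a constant rank condition instead and preserves M-stationarity.

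**Keywords:** nonlinear programming - MPCC - MPVC - disjunctive programming - reformulation - stationarity - constraint qualification - read-once function

**AMS Subject Classification:** 90C30, 90C33, 90C46, 06E30

## 1 Introduction

This paper compares the Mathematical Program with Complementarity Constraints

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\ \ h(x)=0,\ \ 0\le G(x)\perp H(x)\ge 0 \tag{MPCC}$$

with the Mathematical Program with Vanishing Constraints

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\ \ h(x)=0,\ \ H_i(x)\ge0,\ \ G_i(x)H_i(x)\le 0\ \ (i=1,\dots,q), \tag{MPVC}$$

and with other disjunctive programs. All data are continuously differentiable.

Achtziger and Kanzow [1] introduced (MPVC) for problems of structural design. It has since acquired its own optimality conditions [1, 11], critical point theory [4], relaxation schemes [8, 9] and algorithms [6], each parallel to an MPCC counterpart. Migot, Haddou and Dussault, for instance, analyse their butterfly relaxation for (MPCC) and then build a second one for (MPVC). Their reason is that a passage through (MPCC) causes trouble with constraint qualifications [19, Section 5.4]. Or-constraints [13, 18], switching constraints [17] and cardinality constraints [15] also have separate theories. Meanwhile, algorithms and software for (MPCC) have matured [20, 21]. It is therefore natural to ask which of these classes really differ from (MPCC).

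For (MPVC) the difficulty takes the form of a dilemma. The slack formulation of [1],

$$G(x)\le s,\qquad 0\le s\perp H(x)\ge0, \tag{1}$$

leaves $s$ undetermined and has artificial local minimizers; see [1, 11], and [3] for the general phenomenon. One can determine the slack by adding $0\le s\perp s-G(x)\ge0$. But then $s\ge0$ appears twice, and MPCC-LICQ fails whenever some $G_i(x)\le0$.

Our first result resolves the dilemma. We keep the constraints (1) and add $\sum_i s_i(s_i-G_i(x))$ to the objective. This term contains no parameter. It puts minimizers, stationary points, multipliers and Morse indices in one-to-one correspondence, and it preserves LICQ and the constant rank condition (Theorem 4.1). Some change of the objective is unavoidable, in the sense of Proposition 4.1.

Our second result determines the reach of this approach. We consider all constraints of the form

$$y_i\ge0\ \ (i\in I),\qquad \min_{i\in\tau}y_i\le0\ \ (\tau\in\mathcal N), \tag{2}$$

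where $y=F(x)$ and $\mathcal N$ is a family of index sets. They include complementarity, vertical complementarity, vanishing constraints, special ordered sets and every monotone logical combination of inequalities. Theorem 4.2 gives a combinatorial criterion for (2) to have a formulation that satisfies MPCC-LICQ and whose auxiliary variables have a Lipschitz selection. When the criterion holds, there is an exact formulation of linear size. When it fails, neither nonlinear constraints nor further variables help.

Several ingredients have precedents. Izmailov and Pogosyan [10] penalize the auxiliary variable of a lifted MPVC, and Lämmel and Shikhman [15] add a linear term to the continuous reformulation of cardinality constraints. Encoding $\min$ and $\max$ by complementarity pairs is classical; see [7]. Levin, Kileel and Boumal [16] obtain obstructions to smooth lifts from tangent cones, and Lemma 4.1 below is in the same spirit. Read-once functions are studied in [5]. To our knowledge, the correspondence in Theorem 4.1 and the classification in Theorem 4.2 are new.

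Section 2 recalls the stationarity concepts and defines what we mean by a reformulation. Section 3 introduces the reformulation of (MPVC). Section 4 proves its properties and the classification. Section 5 applies the results to standard constraint classes.

**Notations.** We write $a_+=\max(a,0)$, componentwise for vectors. The unit vectors are $e_i$, and $1_A=\sum_{i\in A}e_i$. The tangent cone of $X$ at $x$ is $\mathcal T_X(x)$. We set $C=\{(a,b)\in\mathbb R^2_+ : ab=0\}$.

## 2 Preliminaries

A feasible point $x$ of a problem with objective $f$ and feasible set $X$ is *B-stationary* if $\nabla f(x)^Td\ge0$ for all $d\in\mathcal T_X(x)$.

For both (MPCC) and (MPVC), the *active functions* at a feasible point are the components of $g,h,G,H$ that vanish there. *MPCC-LICQ* and *MPVC-LICQ* require their gradients to be linearly independent. *MPCC-CRCQ* and *MPVC-CRCQ* require every subfamily of these gradients to have constant rank near the point. For $C^2$ data, the *reduced Hessian* is the Hessian of the Lagrangian restricted to the common null space of these gradients.

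### 2.1 Mathematical Program with Complementarity Constraints

**Definition 2.1** (see [22, 19]). A feasible point $x$ of (MPCC) is *weakly stationary* if it is a critical point of
$$f+g^T\lambda^g+h^T\lambda^h-G^T\lambda^G-H^T\lambda^H$$
for multipliers that vanish on inactive functions, with $\lambda^g\ge0$. It is moreover

- *C-stationary* if $\lambda_i^G\lambda_i^H\ge0$,
- *M-stationary* if $\lambda_i^G\lambda_i^H=0$ or $\lambda_i^G,\lambda_i^H>0$,
- *S-stationary* if $\lambda_i^G,\lambda_i^H\ge0$,

for every *biactive* index $i$, that is, whenever $G_i(x)=H_i(x)=0$.

Following [12], a C-stationary point is *nondegenerate* if MPCC-LICQ holds, the reduced Hessian is nonsingular, and the multipliers of the active $g_i$ and of the biactive pairs are all nonzero. Its *index* is the number of negative eigenvalues of the reduced Hessian plus the number of biactive pairs with negative multipliers.

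### 2.2 Mathematical Program with Vanishing Constraints

**Definition 2.2** (see [4, 8]). A feasible point $x$ of (MPVC) is *weakly stationary* if it is a critical point of
$$\mathcal L=f+g^T\lambda^g+h^T\lambda^h+G^T\eta^G-H^T\eta^H$$
for multipliers that vanish on inactive functions, with $\lambda^g\ge0$, $\eta^G\ge0$, and $\eta_i^H\ge0$ whenever $G_i(x)<0$. It is moreover

- *T-stationary* if $\eta_i^G\eta_i^H\le0$,
- *M-stationary* if $\eta_i^G\eta_i^H=0$,
- *S-stationary* if $\eta_i^G=0$ and $\eta_i^H\ge0$,

whenever $G_i(x)=H_i(x)=0$.

A T-stationary point is *nondegenerate* if MPVC-LICQ holds, the reduced Hessian is nonsingular, the multipliers of the active $g_i$ and $G_i$ are nonzero, and $\eta_i^H\neq0$ whenever $H_i(x)=0\ge G_i(x)$. Its *index* is the number of negative eigenvalues of the reduced Hessian plus the number of $i$ with $G_i(x)=H_i(x)=0$.

### 2.3 Two Notions of Reformulation

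We use a weak notion for the impossibility results and a strong one for the constructions. A *complementarity system* is a set described by $C^1$ constraints of the three types that occur in (MPCC).

**Definition 2.3.** A closed set $D\subset\mathbb R^r$ is *MPCC-regular* at $\bar y\in D$ if there exist

1. a complementarity system $Z\subset\mathbb R^N$ and a point $\bar z\in Z$ at which MPCC-LICQ holds;
2. a $C^1$ map $\pi:\mathbb R^N\to\mathbb R^r$ that sends a neighbourhood of $\bar z$ in $Z$ into $D$;
3. a Lipschitz map $\sigma$ from a neighbourhood of $\bar y$ in $D$ to $Z$, with $\sigma(\bar y)=\bar z$ and $\pi(\sigma(y))=y$.

The dimension $N$ is arbitrary and $\pi$ need not be injective. The Lipschitz condition ensures that every tangent direction of $D$ comes from a tangent direction of $Z$. Without it, a parametrization can hide a corner behind a vanishing derivative, as Stein's lifting does [23]. Proposition 5.1 shows what happens when it is weakened.

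MPCC-LICQ persists at nearby feasible points. Hence a set that is MPCC-regular at $\bar y$ is MPCC-regular at all its points near $\bar y$.

**Definition 2.4.** An *exact formulation* of $D$ consists of a complementarity system $Z\subset\mathbb R^r\times\mathbb R^k$ whose projection is $D$, a Lipschitz map $\sigma:D\to\mathbb R^k$ whose graph lies in $Z$, and a $C^1$ function $\psi$, such that:

1. $\psi\ge0$ on $Z$, and $\psi=0$ on the graph of $\sigma$;
2. at each $(y,w)\in Z$ with $w\ne\sigma(y)$, some direction $e$ satisfies $\nabla_w\psi(y,w)^Te<0$ and $(y,w+te)\in Z$ for small $t>0$.

**Lemma 2.1.** *Let $(Z,\sigma,\psi)$ be an exact formulation of $D$. Let $X$ be closed and let $f,F$ be $C^1$. Consider*
$$\min\{f(x): x\in X,\ F(x)\in D\}\quad\text{and}\quad\min\{f(x)+\psi(F(x),w): x\in X,\ (F(x),w)\in Z\}.$$
*The map $\iota(x)=(x,\sigma(F(x)))$ preserves objective values. It is a bijection between the local minimizers of the two problems, and likewise between their strict local minimizers, their global minimizers and their B-stationary points.*

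*Proof.* By property 2, $\psi>0$ off the graph of $\sigma$, and all local minimizers and B-stationary points of the second problem lie in the range of $\iota$. The map $\iota$ is continuous and preserves feasibility and values. The projection $(x,w)\mapsto x$ preserves feasibility, and it strictly decreases the value off the range of $\iota$. This proves the claims on minimizers.

Put $\Psi(x,w)=\psi(F(x),w)$. If $(d,e)$ is tangent at $\iota(x)$, then $d$ is tangent at $x$, and $\nabla\Psi^T(d,e)\ge0$ because $\iota(x)$ minimizes $\Psi$. Conversely, $\iota$ is locally Lipschitz and $\Psi\circ\iota=0$. So each tangent $d$ at $x$ extends to a tangent $(d,e)$ with $\nabla\Psi^T(d,e)=0$. Hence $x$ is B-stationary if and only if $\iota(x)$ is. □

## 3 The Reformulation of Vanishing Constraints

We associate with (MPVC) the problem

$$\begin{aligned}\min_{x,s}\ \ & f(x)+\sum_{i=1}^q s_i\,(s_i-G_i(x))\\ \text{s.t. }\ & g(x)\le0,\quad h(x)=0,\quad G(x)-s\le0,\\ &0\le s\perp H(x)\ge0.\end{aligned} \tag{P}$$

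The added term penalizes the condition $s\perp s-G(x)$, which cannot be imposed as a constraint without losing MPCC-LICQ. The penalty is exact with weight one, because the slack can always be lowered without moving $x$.

**Lemma 3.1.** *Let $V=\{(a,b): b\ge0,\ ab\le0\}$. Then*
$$Z=\{(a,b,s): a\le s,\ 0\le s\perp b\ge0\},\qquad\sigma(a,b)=a_+,\qquad\psi=s(s-a)$$
*is an exact formulation of $V$, and $\psi\ge(s-a_+)^2$ on $Z$.*

*Proof.* If $(a,b,s)\in Z$ and $b>0$, then $a\le s=0$. So $Z$ projects into $V$. Conversely, $(a,b,a_+)\in Z$ for all $(a,b)\in V$, and $\psi$ vanishes there. On $Z$ both factors of $\psi$ are at least $s-a_+\ge0$. If $s>a_+$, then $s$ can be decreased within $Z$, and $\partial_s\psi=s+(s-a)>0$. □

**Example 3.1.** Consider the truss example of [19, Example 5.3]. It has $f=4x_1+2x_2$, $H(x)=x$, $G_1=5\sqrt2-x_1-x_2$ and $G_2=5-x_1-x_2$. Its local minimizers are $(0,0)$ and $(0,5)$.

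With the constraints (1) and the objective $f$, the point $x=(5\sqrt2,0)$, $s=(0,1)$ is also a local minimizer. Indeed, nearby feasible points have $x_2=0$ and $x_1\ge5\sqrt2$. Yet $(-1,1)$ is a feasible descent direction of the MPVC there.

Problem (P) has exactly two local minimizers, and they lie above $(0,0)$ and $(0,5)$.

## 4 Theoretical Properties

We first compare (P) with (MPVC). We then describe the structure that MPCC-LICQ imposes on any formulation, and use it for the classification.

### 4.1 Equivalence with the MPVC

**Theorem 4.1.** *Let $\iota(x)=(x,G(x)_+)$.*

*(a) The map $\iota$ is a value-preserving bijection from the local minimizers, strict local minimizers, global minimizers and B-stationary points of (MPVC) to those of (P). Local quadratic growth holds at $x$ if and only if it holds at $\iota(x)$.*

*(b) The map $\iota$ is a bijection from the T-, M- and S-stationary points of (MPVC) to the C-, M- and S-stationary points of (P), respectively. The multipliers correspond one to one.*

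*(c) If MPVC-LICQ holds at $x$, then MPCC-LICQ holds at every feasible point $(x,s)$ of (P). If MPCC-LICQ holds at $\iota(x)$, then MPVC-LICQ holds at $x$. Both statements also hold for CRCQ.*

*(d) For $C^2$ data, a T-stationary point $x$ is nondegenerate if and only if $\iota(x)$ is. In that case the two indices are equal.*

*Proof.* (a) The bijections follow from Lemmas 2.1 and 3.1, applied to $V^q$. Quadratic growth at $\iota(x)$ gives quadratic growth at $x$ by restriction to the range of $\iota$.

Conversely, suppose $f(x')\ge f(x)+c\|x'-x\|^2$ for feasible $x'$ near $x$. By Lemma 3.1, the objective of (P) at a nearby feasible $(x',s')$ is at least
$$f(x)+c\|x'-x\|^2+\|s'-G(x')_+\|^2 .$$
Since $G_+$ is locally Lipschitz, this is quadratic growth at $\iota(x)$.

(b) Let $\mu\ge0$, $\nu$ and $\eta^H$ be the multipliers of $G-s$, $s$ and $H$ in (P). The coefficient of $\nabla G_i$ in the gradient of the Lagrangian is $\eta_i^G:=\mu_i-s_i$. So stationarity in $x$ reads $\nabla\mathcal L(x)=0$, and stationarity in $s_i$ reads
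$$2s_i-G_i(x)=\mu_i+\nu_i. \tag{3}$$
If $s_i>G_i(x)_+$, the right side is zero and the left side is positive. Hence every weakly stationary point of (P) has $s=G(x)_+$. Then (3) and complementary slackness amount to the following table.

| | $\mu_i$ | $\nu_i$ | $\eta_i^G$ |
|---|---|---|---|
| $G_i(x)>0$ | $G_i(x)$ | $0$ | $0$ |
| $G_i(x)<0$ | $0$ | $-G_i(x)$ | $0$ |
| $G_i(x)=0$ | $\eta_i^G$ | $-\eta_i^G$ | $\ge0$ |

The pair $(s_i,H_i)$ is biactive exactly when $H_i(x)=0\ge G_i(x)$. There are two cases.

- If $G_i(x)<0$, then $\nu_i>0$. The C-, M- and S-conditions all reduce to $\eta_i^H\ge0$.
- If $G_i(x)=0$, then $\nu_i=-\eta_i^G\le0$. The C-condition becomes $\eta_i^G\eta_i^H\le0$, and the M-condition becomes $\eta_i^G\eta_i^H=0$. The S-condition becomes $\eta_i^G=0$, $\eta_i^H\ge0$.

These are the conditions of Definition 2.2.

(c) The only active gradients of (P) that involve $s_i$ are $(\nabla G_i,-e_i)$, when $s_i=G_i(x)$, and $(0,e_i)$, when $s_i=0$. Take any subfamily of active gradients, evaluated at any point. By elimination, its rank is the sum of two terms:

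- the number of $i$ for which it contains at least one of these two vectors;
- the rank of its gradients of $g,h,H$, together with those $\nabla G_i$ for which it contains both vectors.

Both vectors can be active only if $G_i(x)=0$. At $\iota(x)$ they are both active for every such $i$. This proves (c).

(d) Fix a T-stationary point $\bar x$ and its multipliers, and let $\bar s=G(\bar x)_+$. By (3) and $\mu=\eta^G+\bar s$, the Lagrangian of (P) equals
$$\mathcal L(x)+\sum_i(s_i-\bar s_i)\big[(s_i-\bar s_i)-(G_i(x)-G_i(\bar x))\big].$$
In a direction $(d,e)$, the second derivative of the sum at $\iota(\bar x)$ is $2\sum_ie_i(e_i-\nabla G_i(\bar x)^Td)$, where $e_i$ here denotes the $i$-th component of $e$.

On the null space of the active gradients of (P), we have $e_i=0$ if $G_i(\bar x)\le0$, and $e_i=\nabla G_i(\bar x)^Td$ if $G_i(\bar x)\ge0$. So this second derivative vanishes there. Moreover, $(d,e)\mapsto d$ is an isomorphism onto the corresponding null space for (MPVC). The two reduced Hessians therefore have the same inertia.

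By the table, the requirements of nonzero multipliers are equivalent. At a nondegenerate point, the biactive pairs of (P) with negative multipliers are exactly those with $G_i(\bar x)=H_i(\bar x)=0$. Together with (c), this proves (d). □

Consequently, any theorem that guarantees C-, M-, S- or B-stationary limit points under MPCC-LICQ or MPCC-CRCQ can be applied to (P). It then guarantees T-, M-, S- or B-stationary points of (MPVC) under the matching MPVC condition.

### 4.2 Linear Models

**Lemma 4.1.** *Let $K$ be a closed cone that is MPCC-regular at $0$. There are vectors $u^1,\dots,u^N$, with some indices grouped in disjoint pairs, that have the following property. Put*
$$Z_0=\{z\in\mathbb R^N_+ : z_jz_l=0\text{ for each pair }\{j,l\}\},\qquad \pi_0z=\sum_jz_ju^j .$$
*Then $\pi_0(Z_0)=K$, and there is a continuous map $\sigma_0:K\to Z_0$ with $\sigma_0(0)=0$ and $\pi_0\sigma_0(y)=y$.*

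*Proof.* By MPCC-LICQ, the active functions can be completed to local $C^1$ coordinates at $\bar z$. Drop the coordinates that vanish on $Z$. Then $Z$ becomes a neighbourhood of $0$ in a cone
$$Z_1=C^k\times\mathbb R^l_+\times\mathbb R^p. \tag{4}$$
For $z\in Z_1$ and small $\varepsilon>0$, we have $\pi(\varepsilon z)/\varepsilon\in K$. Thus $\pi'(0)Z_1\subset K$.

The maps $y\mapsto\sigma(\varepsilon y)/\varepsilon$ vanish at $0$ and share a Lipschitz constant, and their domains exhaust $K$ as $\varepsilon\to0$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a continuous $\sigma_1:K\to Z_1$. It satisfies $\pi'(0)\sigma_1(y)=y$.

Finally, split each of the last $p$ coordinates into its positive and negative parts. The $u^j$ are the images under $\pi'(0)$ of the signed unit vectors that lie in $Z_1$. □

We call the $u^j$ *generators*, and the two generators of a pair *partners*. Each generator has at most one partner. Nonnegative combinations of two generators that are not partners lie in $K$.

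As a first consequence, the dilemma of the introduction cannot be avoided by changing the constraints alone.

**Proposition 4.1.** *Let $(Z,\bar z,\pi,\sigma)$ satisfy Definition 2.3 for $V$ at the origin. Arbitrarily near $\bar z$ there are points $z^*\in Z$ with $\pi(z^*)=0$ that are B-stationary for $\min_Z(-\pi_2)$. However, the origin is not B-stationary for $\min_V(-y_2)$.*

*Proof.* The last claim holds because $(0,1)\in V$. For the first, work in the coordinates (4).

All generators lie in $V$, and $V$ contains $(1,0)$, $(0,1)$ and $(-1,0)$. So there are generators $u,v,u'$ with $u_1>0=u_2$, with $v_2>0$, and with $u_1'<0=u_2'$. Since $u+\varepsilon v\notin V$ for small $\varepsilon>0$, the partner of $u$ is $v$. In particular it is not $u'$.

Let $\zeta,\zeta'$ be the signed unit vectors that give $u,u'$. For small $\varepsilon$, the segment from $\varepsilon\zeta$ to $\varepsilon\zeta'$ lies in $Z$, and $\pi_1$ changes from positive to negative along it. Let $z^*$ be the first zero of $\pi_1$. Before this point $\pi_2=0$, so $\pi(z^*)=0$.

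The coordinate of $z^*$ along $\zeta$ is positive. Hence for $d\in\mathcal T_Z(z^*)$ and all $t\in\mathbb R$, the vector $d+t\zeta$ is tangent, and $\pi'(z^*)(d+t\zeta)\in V$. If $\varepsilon$ is small, the first component is positive for all large $t$. The second component therefore vanishes for all large $t$, and hence for $t=0$. Thus $\nabla\pi_2(z^*)^Td=0$. □

### 4.3 Classification of Monotone Disjunctions

Let $I\subset\{1,\dots,r\}$. Let $\mathcal N$ be a family of nonempty subsets of $\{1,\dots,r\}$, called *clauses*. We assume that no clause contains another, since a larger clause would be redundant. The set defined by (2) is
$$D(\mathcal N,I)=\{y\in\mathbb R^r: y_i\ge0\ (i\in I),\ \varphi_{\mathcal N}(y)\le0\},\qquad\varphi_{\mathcal N}(y)=\max_{\tau\in\mathcal N}\min_{i\in\tau}y_i .$$
For $\mathcal N=\{\{1,2\}\}$, the choices $I=\emptyset$, $\{2\}$ and $\{1,2\}$ give an or-constraint, a vanishing constraint and a complementarity constraint.

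We call $\mathcal N$ *read-once* if it is empty, or if $\varphi_{\mathcal N}$ can be written with $\min$ and $\max$ so that each variable appears at most once. Setting some variables to $\pm\infty$ in such an expression gives another such expression, or a constant.

**Theorem 4.2.** *The following are equivalent.*

*(i) $D(\mathcal N,I)$ is MPCC-regular at the origin.*

*(ii) $\mathcal N$ is read-once, and $\tau\cap I=\tau'\cap I$ for any two clauses $\tau,\tau'$ that intersect.*

*(iii) $D(\mathcal N,I)$ has an exact formulation with at most $r$ auxiliary variables, a quadratic $\psi$, and linear constraints whose gradients are linearly independent.*

In case (iii), the reformulation in Lemma 2.1 satisfies MPCC-LICQ wherever $\nabla F_1,\dots,\nabla F_r$ and the gradients of the active ordinary constraints are linearly independent.

The main work is to prove that (i) implies (ii). We show that each generator singles out a subformula of $\varphi_{\mathcal N}$.

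Assume (i), write $D=D(\mathcal N,I)$, and fix a linear model from Lemma 4.1. The *coefficient* of a generator at $y\in D$ is its entry in $\sigma_0(y)$. The generator is *used* at $y$ if this entry is positive. Modifying $\sigma_0(y)$ within $Z_0$ gives two rules.

- **(R1)** If $u$ has a partner $v$ with coefficient $\lambda$ at $y$, then $y-\lambda v+\varepsilon u\in D$ for all $\varepsilon\ge0$. If $u$ has no partner, then $y+\varepsilon u\in D$.
- **(R2)** If $u$ is used at $y$, then $y'\pm\varepsilon u\in D$ for all $y'\in D$ near $y$ and all small $\varepsilon$. This relies on the continuity of $\sigma_0$.

Call an index set *admissible* if it contains no clause. Every nonnegative vector with admissible support lies in $D$. Conversely, the indices at which a point of $D$ is positive form an admissible set. Let $U$ be the union of the clauses. For a generator $u$, put $P(u)=\{i\in U: u_i>0\}$.

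**Lemma 4.2.** *Let $u$ be a generator and $\tau$ a clause such that $A=\tau\cap P(u)$ is nonempty. Then $u$ has a partner $v$, the set $P(v)$ meets $\tau\setminus A$, and $u$ is used at $1_A$.*

*Proof.* Let $a\in A$ and $y=1_{\tau\setminus\{a\}}\in D$. For small $\varepsilon>0$, the vector $y+\varepsilon u$ is positive on $\tau$, so it is not in $D$. By (R1), $u$ has a partner $v$ with coefficient $\lambda>0$ at $y$. By (R2), $y\pm\varepsilon v\in D$, which forces $v_a=0$. As $a$ was arbitrary, $v$ vanishes on $A$.

If $v\le0$ on $\tau$, then $y-\lambda v+\varepsilon u$ is positive on $\tau$, contrary to (R1). Hence $v_b>0$ for some $b\in\tau\setminus A$.

Now let $y^\varepsilon=1_A+\varepsilon1_{\tau\setminus(A\cup\{b\})}\in D$, and let $\lambda_\varepsilon$ be the coefficient of $u$ at $y^\varepsilon$. By (R1),
$$y^\varepsilon-\lambda_\varepsilon u+\delta v\in D\qquad\text{for all }\delta\ge0 .$$
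Suppose $u$ is not used at $1_A$. Then $\lambda_\varepsilon\to0$, so we can fix $\varepsilon>0$ with $\lambda_\varepsilon u_a<1$ for all $a\in A$. Since $u\le0$ on $\tau\setminus A$, the displayed vector is positive on $\tau$ for small $\delta>0$. This is a contradiction. □

**Lemma 4.3.** *Let $M=P(u)$ be nonempty. Let $\mathcal A$ and $\mathcal B$ be the families of the sets $\tau\cap M$ and $\tau\setminus M$, where $\tau$ runs over the clauses that meet $M$. Then:*

1. *every $B\in\mathcal B$ is nonempty;*
2. *every $A\in\mathcal A$ contains $M\cap I$;*
3. *the clauses that meet $M$ are exactly the sets $A\cup B$ with $A\in\mathcal A$ and $B\in\mathcal B$.*

*Proof.* Claim 1 is part of Lemma 4.2.

Let $A\in\mathcal A$. By Lemma 4.2 and (R2), $1_A-\varepsilon u\in D$. This vector is negative on $M\setminus A$, which proves claim 2.

Let $S\subset U\setminus M$, and suppose $A\cup S$ is admissible. By (R2), $1_A+\delta1_S+\varepsilon u\in D$ for $0<\varepsilon\ll\delta\ll1$. This vector is positive on $M\cup S$, so $M\cup S$ is admissible. The converse implication is trivial. Therefore
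$$\text{the admissibility of }A\cup S\text{ does not depend on the choice of }A\in\mathcal A. \tag{5}$$

Take $A\in\mathcal A$ and $B\in\mathcal B$, arising from clauses $A\cup B_0$ and $A_0\cup B$. By (5), $A\cup B$ contains a clause $A'\cup B'$ with $A'\subset A$ and $B'\subset B$. The set $B$ is a proper subset of a clause, so it is admissible. Hence $A'\ne\emptyset$ and $A'\in\mathcal A$.

By (5) again, neither $A_0\cup B'$ nor $A'\cup B_0$ is admissible. They are subsets of the clauses $A_0\cup B$ and $A\cup B_0$. It follows that $B'=B$ and $A'=A$, which proves claim 3. □

*Proof of Theorem 4.2.* **(i) ⇒ (ii).** We argue by induction on $|U|$.

First we describe $D$ near a point $y\in D$. Put $I_y=\{i\in I: y_i=0\}$. Let $\mathcal N_y$ consist of the minimal sets of the form $\{i\in\tau: y_i=0\}$, where $\tau$ runs over the clauses on which $y\ge0$. For each $\varepsilon>0$, the set $D$ coincides near $\varepsilon y$ with $\varepsilon y+D(\mathcal N_y,I_y)$. Since $D$ is MPCC-regular at $\varepsilon y$ for small $\varepsilon$, the pair $(\mathcal N_y,I_y)$ again satisfies (i).

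If all clauses are singletons, (ii) holds. Otherwise, choose an index $a$ in a clause of size at least two. Then $e_a\in D$, so some generator $u$ has $u_a>0$. By Lemma 4.2, it has a partner $v$ with $P(v)\ne\emptyset$.

We claim that there are a set $M\subset U$ with $|M|\ge2$ and families $\mathcal A,\mathcal B$ that satisfy claims 2 and 3 of Lemma 4.3, with $\mathcal A$ read-once.

*Case 1: one of $P(u)$ and $P(v)$ has at least two elements.* Let $M$ be that set, and pick $B\in\mathcal B$. For $y=1_B$, claim 3 shows that the members of $\mathcal N_y$ contained in $M$ are exactly those of $\mathcal A$. Since $B\neq\emptyset$, the induction hypothesis applies, and $\mathcal N_y$ is read-once. Setting the variables outside $M$ to $-\infty$ shows that $\mathcal A$ is read-once.

*Case 2: $P(u)=\{a\}$ and $P(v)=\{b\}$.* Apply Lemma 4.2 to $u$ and to $v$. It shows that $a\ne b$, and that $a$ and $b$ lie in the same clauses. Take $M=\{a,b\}$ and $\mathcal A=\{M\}$.

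This proves the claim. We now collapse $M$ to a single index. Choose $A\in\mathcal A$ and $c\in A$, with $c\in I$ if $M$ meets $I$. This is possible by claim 2, which also gives
$$y=1_{A\setminus\{c\}}-1_{M\setminus A}\in D.$$
By claim 3, no member of $\mathcal A$ contains another. So $\mathcal N_y$ consists of the clauses that avoid $M$ and of the sets $\{c\}\cup B$ with $B\in\mathcal B$. It involves fewer indices than $\mathcal N$, and therefore $(\mathcal N_y,I_y)$ satisfies (ii).

The function $\varphi_{\mathcal N}$ is obtained from $\varphi_{\mathcal N_y}$ by substituting $\varphi_{\mathcal A}$ for the variable with index $c$. Hence $\mathcal N$ is read-once.

Let $\tau,\tau'$ be intersecting clauses. Their collapsed versions in $\mathcal N_y$ also intersect, so they have the same trace on $I_y$. Thus $\tau$ and $\tau'$ have the same trace on $I\setminus M$. If $M$ meets $I$, then $c\in I_y$, so either both clauses meet $M$ or neither does. In the first case both contain $M\cap I$, by claim 2. In all cases $\tau\cap I=\tau'\cap I$.

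**(ii) ⇒ (iii).** Group the clauses into connected components, two clauses being adjacent if they intersect. Then $D$ is the product of one set for each component and of lines or half-lines. It suffices to treat a single component $\mathcal C$.

By (ii), $J=\tau\cap I$ is the same for all $\tau\in\mathcal C$. If $J\ne\emptyset$, put $H=\min_{i\in J}y_i$. If $\mathcal C\ne\{J\}$, put $G=\max_{\tau\in\mathcal C}\min_{i\in\tau\setminus J}y_i$. The function $G$ arises from $\varphi_{\mathcal N}$ by setting variables to $\pm\infty$. So $G$ and $H$ are read-once expressions in disjoint sets of variables. The constraint of the component is

- $G\le0$, if $J=\emptyset$;
- $H=0$, if $\mathcal C=\{J\}$;
- $(G,H)\in V$, otherwise.

Write $G$ and $H$ as binary trees, and give each inner node a variable $w$. If the children of the node carry $p$ and $p'$, impose
$$0\le p-w\perp p'-w\ge0\ \ \text{for a minimum},\qquad0\le w-p\perp w-p'\ge0\ \ \text{for a maximum}.$$
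This determines every $w$ as a Lipschitz function of $y$. Now impose the constraint of the component on the root variables, using Lemma 3.1 in the third case. The result is an exact formulation, with fewer auxiliary variables than the component has indices.

In a tree, the differences along the edges and the value at the root form a basis of the linear forms in the node variables. The forms $s-G$, $s$ and $H$ are independent in $(G,H,s)$. Hence all constraint gradients are linearly independent.

**(iii) ⇒ (i).** Take for $\pi$ the projection onto $y$. □

### 4.4 Switched Equalities

In (2), each variable enters the clauses with only one sign. Switching and cardinality constraints are different, because in them one variable turns on an equality.

**Theorem 4.3.** *Let $K$ be a closed cone that contains $e_1$, $e_2$ and $-e_2$. Suppose $y_2=0$ for all $y\in K$ with $y_1>0$. Then $K$ is not MPCC-regular at $0$.*

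*In particular, neither the switching set $\{y_1y_2=0\}$ nor the cardinality set $\{y\in\mathbb R^r:\|y\|_0\le k\}$, $1\le k<r$, is MPCC-regular at $0$.*

*Proof.* A linear model would have generators $u,v,v'$ with $u_1>0$ and $v_2>0>v_2'$. Since $u\in K$, we have $u_2=0$. For small $\varepsilon>0$, neither $u+\varepsilon v$ nor $u+\varepsilon v'$ lies in $K$. So $u$ would have two partners, which is impossible.

For the cardinality set, apply this to its tangent cone at a point near $0$ with $y_1=y_2=0$ and exactly $k-1$ nonzero entries. □

In two dimensions, this is the only obstruction. Let $D\subset\mathbb R^2$ be a union of the origin, closed half-axes and closed quadrants. A *hole* of $D$ is an open quadrant that is not in $D$ although both of its bounding half-axes are.

**Corollary 4.1.** *Such a set $D$ is MPCC-regular at $0$ if and only if no two of its holes are adjacent. In that case it has an exact formulation that satisfies MPCC-LICQ everywhere.*

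*Proof.* Two adjacent holes give the situation of Theorem 4.3, after a signed permutation of the coordinates. If there is at most one hole, Theorem 4.2 applies after reflections.

Two opposite holes give $\{y_1y_2\le0\}$, up to a reflection. For this set, take
$$y=p-p',\qquad 0\le p_1\perp p_2\ge0,\qquad 0\le p'_1\perp p'_2\ge0,$$
with $\sigma(y)=(y_+,(-y)_+)$ and $\psi=p^Tp'$. The six constraint gradients are independent. Off the graph of $\sigma$, some $p_i$ and $p'_i$ are both positive, and lowering them equally is a descent direction for $\psi$. □

Switching constraints can still be passed to an MPCC method whose convergence needs only a constant rank condition, such as that of [14]. Consider the problem with constraints $g\le0$, $h=0$ and $G_iH_i=0$. As in [17], a feasible point is *M-stationary* if it is a critical point of
$$f+g^T\lambda^g+h^T\lambda^h+G^T\eta^G+H^T\eta^H$$
for multipliers that vanish on inactive functions, with $\lambda^g\ge0$ and $\eta_i^G\eta_i^H=0$ for all $i$.

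**Proposition 4.2.** *The map $x\mapsto(x,|G(x)|,|H(x)|)$ is a bijection from the local minimizers, global minimizers, B-stationary points and M-stationary points of the switching problem to those of*
$$\begin{aligned}\min_{x,a,b}\ \ &f(x)+\|a\|^2-\|G(x)\|^2+\|b\|^2-\|H(x)\|^2\\ \text{s.t. }\ &g(x)\le0,\ \ h(x)=0,\ \ \pm G(x)\le a,\ \ \pm H(x)\le b,\ \ 0\le a\perp b\ge0 .\end{aligned}$$
*If every subfamily of the active gradients of the switching problem has constant rank near $x$, then MPCC-CRCQ holds at every feasible $(x,a,b)$.*

*Proof.* The formulation is exact in the sense of Definition 2.4. So Lemma 2.1 covers minimizers and B-stationary points.

Let $\mu_i^\pm\ge0$ be the multipliers of $\pm G_i-a_i$, and let $\nu_i^a$ be that of $a_i$. Then $\eta_i^G=\mu_i^+-\mu_i^--2G_i$, and stationarity in $a_i$ reads $\nu_i^a=2a_i-\mu_i^+-\mu_i^-$. There are three cases.

- If $a_i>|G_i|$, all three multipliers vanish, which is impossible.
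- If $a_i=|G_i|>0$, the multipliers are determined, and $\eta_i^G=0$.
- If $a_i=0$, then $\eta_i^G$ is arbitrary and $\nu_i^a\le-|\eta_i^G|$, with equality attainable.

The same holds for $b$ and $H$. At a biactive pair both multipliers are therefore nonpositive, and the M-condition is $\nu_i^a\nu_i^b=0$. It can be met exactly when $\eta_i^G\eta_i^H=0$.

Two of the three constraints that involve $a_i$ can be active together only if $a_i=G_i=0$. Any two of their gradients span the same space as $(0,e_i)$ and $(\nabla G_i,0)$. The rank count in the proof of Theorem 4.1(c) now gives MPCC-CRCQ. □

## 5 Examples

Theorems 4.2 and 4.3 decide the following classes, all of which are ortho-disjunctive in the sense of [2].

| Constraint | MPCC-regular at $0$ |
|---|---|
| Vanishing constraint, or-constraint, vertical complementarity | yes |
| Several inequalities with one switch: $H\ge0$, $HG_j\le0$ for all $j$ | yes |
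| One inequality with two switches: $H_j\ge0$, $H_jG\le0$ for $j=1,2$ | no |
| At most $k$ of $r$ inequalities violated, $1\le k\le r-2$ | no |
| Nonnegative SOS1 with at least 3 variables, or SOS2 with at least 4 | no |
| Switching constraint, cardinality constraint | no |

In rows three and five, two overlapping clauses contain different sign-constrained variables.

In row four, the clauses are all sets of size $k+1$. A read-once binary tree has two sibling leaves, and their indices either lie in the same clauses or never share a clause. Neither alternative holds when $2\le k+1\le r-1$.

For SOS1 constraints, the failure of the Lipschitz condition can be measured exactly.

**Proposition 5.1.** *Let $m\ge2$, and let $D_m$ be the set of $y\in\mathbb R^m_+$ with at most one positive entry. In Definition 2.3, require $C^\infty$ data, and replace "Lipschitz" by "Hölder with exponent $\alpha\in(0,1]$". Such a formulation of $D_m$ at $0$ exists if and only if $\alpha\le1/\lceil\log_2m\rceil$.*

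*Proof.* Let $k=\lceil\log_2m\rceil$ and $Z=C^k$. Assign to each $j$ its own branch of $Z$, and let $\pi_j$ be the product of the $k$ coordinates of that branch. At most one such product is positive at any point of $Z$. Let $\sigma(te_j)$ have these $k$ coordinates equal to $t^{1/k}$. This map is Hölder with exponent $1/k$.

Conversely, work in the coordinates (4), and restrict the Taylor series of each $\pi_j$ at $0$ to a branch. We have $\pi_i\pi_j=0$ on the branch for $i\ne j$, and formal power series form an integral domain. So on each branch at most one of these series is nonzero.

Fix $j$ and let $d=\lfloor1/\alpha\rfloor$. Along some sequence $t\to0$, the points $z=\sigma(te_j)$ lie in one branch and satisfy $\pi_j(z)\ge c\|z\|^{1/\alpha}$ with $c>0$. The series of $\pi_j$ on that branch therefore contains a monomial of degree at most $d$. This monomial involves at most $d$ pairs, so it survives on a fraction at least $2^{-d}$ of the branches. Summing over $j$, as in Kraft's inequality, gives $m\le2^d$. □

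## 6 Concluding Remarks

Under LICQ or the constant rank condition, vanishing constraints can be treated as complementarity constraints. Problem (P) has the same minimizers and matching stationary points, and the same Morse indices at nondegenerate points. Among the constraints (2), the MPCC-regular ones are exactly the products of ordinary and vanishing constraints applied to read-once functions of disjoint variables. Switching constraints, cardinality constraints and the special ordered sets listed in Section 5 are not MPCC-regular. For switching constraints, a qualification weaker than MPCC-LICQ is what makes an exact reformulation possible.

Three limitations remain. First, Theorem 4.1 makes no claim about conditions of Mangasarian–Fromovitz type. When $H_i=0>G_i$, the pair $(s_i,H_i)$ is biactive, so these conditions for (P) count $\nabla H_i$ with both signs. Second, in dimension three or more, Theorem 4.3 is our only result on constraints whose variables enter the clauses with both signs, and their full classification is left open. Third, we have not tested (P) numerically against methods designed for (MPVC).

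## References

[1] W. Achtziger and C. Kanzow. Mathematical programs with vanishing constraints: optimality conditions and constraint qualifications. *Mathematical Programming*, 114:69–99, 2008.

[2] M. Benko, M. Červinka and T. Hoheisel. Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs. arXiv:1906.08337.

[3] M. Benko and P. Mehlitz. On implicit variables in optimization theory. arXiv:2008.08677.

[4] D. Dorsch, V. Shikhman and O. Stein. Mathematical programs with vanishing constraints: critical point theory. *Journal of Global Optimization*, 52:591–605, 2012.

[5] V. Gurvich. On repetition-free Boolean functions. *Uspekhi Matematicheskikh Nauk*, 32, 1977.

[6] C. Hansknecht, J. Niederer and A. Potschka. A flow-based method for problems with vanishing constraints. arXiv:2602.23830.

[7] L. C. Hegerhorst-Schultchen, C. Kirches and M. C. Steinbach. Relations between abs-normal NLPs and MPCCs. Part 2: Weak constraint qualifications. arXiv:2007.14653.

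[8] T. Hoheisel, C. Kanzow and A. Schwartz. Mathematical programs with vanishing constraints: a new regularization approach with strong convergence properties. *Optimization*, 61:619–636, 2012.

[9] T. Hoheisel, B. Pablos, A.-A. Pooladian, A. Schwartz and L. Steverango. A study of one-parameter regularization methods for mathematical programs with vanishing constraints. arXiv:2006.15662.

[10] A. F. Izmailov and A. L. Pogosyan. A semismooth sequential quadratic programming method for lifted mathematical programs with vanishing constraints. *Computational Mathematics and Mathematical Physics*, 51, 2011.

[11] A. F. Izmailov and M. V. Solodov. Mathematical programs with vanishing constraints: optimality conditions, sensitivity, and a relaxation method. *Journal of Optimization Theory and Applications*, 142:501–532, 2009.

[12] H. Th. Jongen, J.-J. Rückmann and V. Shikhman. MPCC: critical point theory. *SIAM Journal on Optimization*, 20:473–484, 2009.

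[13] H. Th. Jongen, J.-J. Rückmann and O. Stein. Disjunctive optimization: critical point theory. *Journal of Optimization Theory and Applications*, 93:321–336, 1997.

[14] C. Kanzow and A. Schwartz. A new regularization method for mathematical programs with complementarity constraints with strong convergence properties. *SIAM Journal on Optimization*, 23:770–798, 2013.

[15] S. Lämmel and V. Shikhman. Global aspects of the continuous reformulation for cardinality-constrained optimization problems. *Optimization*, 73, 2024.

[16] E. Levin, J. Kileel and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *Mathematical Programming*, 209, 2025.

[17] P. Mehlitz. Stationarity conditions and constraint qualifications for mathematical programs with switching constraints. *Mathematical Programming*, 181:149–186, 2020.

[18] P. Mehlitz. On the linear independence constraint qualification in disjunctive programming. arXiv:1902.01614.

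[19] T. Migot, M. Haddou and J.-P. Dussault. The new butterfly relaxation method for mathematical programs with complementarity constraints. Preprint, 2016.

[20] A. Nurkanović and S. Leyffer. A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835.

[21] A. Pozharskiy, F. Pacaud, M. Diehl and A. Nurkanović. CCOpt: an open-source solver for large-scale mathematical programs with complementarity constraints. arXiv:2604.18726.

[22] H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Mathematics of Operations Research*, 25:1–22, 2000.

[23] O. Stein. Lifting mathematical programs with complementarity constraints. *Mathematical Programming*, 131:71–94, 2012.
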